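# The Price of Decentralization in the Cooperative Multi-Player Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of the multi-player bandit in which collisions are not announced and yield a noisy reward of unknown mean. With $M$ players and $K$ arms, it exceeds the regret of a central controller by the factor $(K/(K-M))^{1/4}$. With one spare arm, the controller has regret about $\sqrt T$ and decentralized players have regret about $M^{1/4}\sqrt T$. The lower bound covers every way of signaling through collisions and holds at every horizon $T\ge K$. Its main tool is a low-information decomposition of a noisy interaction into product measures. The matching algorithm lets most players cooperate while colliding very little.

**Keywords:** multi-player bandits, no sensing, minimax regret, implicit communication

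## 1 Introduction

We work in the model of Pacchiano, Bartlett and Jordan (2023). There are $M$ players and $K>M$ arms, with unknown means $\mu_{\sigma_1}\ge\dots\ge\mu_{\sigma_K}$. In round $t$, player $p$ pulls an arm $A_p(t)$. If she is alone there, she receives a sample from that arm. Otherwise she receives a sample from a collision distribution of unknown mean $\mu_{\rm col}\le\mu_{\sigma_K}$. She observes only her own reward $X_p(t)$. The regret is
$$\mathcal R_T=T\sum_{i=1}^M\mu_{\sigma_i}-\mathbb E\sum_{t=1}^T\sum_{p=1}^M X_p(t).$$

Pacchiano et al. observed that a bit can be sent at regret about $1/(\mu_{\sigma_1}-\mu_{\rm col})$. When the collision mean is close to the arm means, sending a bit is therefore as expensive as learning an arm. We ask whether the players can still match a central controller, who chooses all $M$ arms and sees all rewards.

Write $S=K-M$ for the number of spare arms and $\beta=\min(M,S)$. Let $\mathcal R_T^{\rm cen}$ and $\mathcal R_T^{\rm dec}$ be the minimax regrets of the controller and of decentralized players.

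**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $1\le M<K\le T$,*
$$c\sqrt{\beta ST}\ \le\ \mathcal R^{\rm cen}_T\ \le\ C\sqrt{\beta ST\log K},$$
$$\frac{c}{\log^{3/4}K}\Big(\frac KS\Big)^{1/4}\sqrt{\beta ST}\ \le\ \mathcal R^{\rm dec}_T\ \le\ \widetilde O\Big(\Big(\frac KS\Big)^{1/4}\sqrt{\beta ST}\Big),$$
*where $\widetilde O$ hides a fixed power of $\log(KT)$. The lower bounds hold for Bernoulli rewards, even if $\mu_{\rm col}$ is revealed.*

The first line uses standard arguments. The second line is our contribution. Decentralization costs only logarithms when a constant fraction of the arms is spare, and a polynomial factor as the system fills up. The ratio $\mathcal R^{\rm dec}_T/\mathcal R^{\rm cen}_T$ is at least of order $(K/S)^{1/4}/\log^{5/4}K$ however large $T$ is, so the loss is not a start-up cost.

Here is an informal account of the exponent when $S=1$. Suppose all means, including $\mu_{\rm col}$, lie within $O(\varepsilon)$ of each other. One player can inspect about $m=T\varepsilon^2$ arms. If there is a single bad arm, whoever finds it must act. But she cannot tell this instance from one with about $K/m$ bad arms, in which $K/m$ players would act, each at regret $1/\varepsilon$. So the regret is at least $\min(\varepsilon T,\ K/(m\varepsilon))$. At $m=\sqrt K$ this is $K^{1/4}\sqrt T$.

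## 2 Previous Work

The centralized problem goes back to Anantharam et al. (1987). Liu and Zhao (2010) and Besson and Kaufmann (2018) proposed lower bounds with an extra factor $M$ for decentralized players. These fail once collisions carry messages (Boursier and Perchet, 2019, 2024). With announced collisions, the centralized asymptotic regret is attainable (P.-A. Wang et al., 2020).

The no-sensing problem with collision reward zero was studied by Lugosi and Mehrabian (2018) and Huang et al. (2022). In the latter bound, the coordination terms do not scale with the inverse gap. Gan (2026) obtains $\widetilde O(M^{3/2}\sqrt{KT})$ with collision reward zero, even against an oblivious adversary.

For an unknown collision reward, Pacchiano et al. (2023) prove a bound with leading term $M(K-M)K^2\log T/(\mu_{\sigma_M}-\mu_{\sigma_{M+1}})$. The collision-free strategy of Bubeck et al. (2021) also applies and gives $\mathrm{poly}(K)\sqrt{T\log T}$. Zhang et al. (2026) study symmetry breaking through noisy collisions.

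Separations are known when collisions leave no trace in the feedback (Liu and Sellke, 2022), or when explicit communication is rationed (Y. Wang et al., 2020). Hu and Pacchiano (2025) note that lower bounds for the decentralized no-sensing problem remain open. To our knowledge, Theorem 1 is the first polynomial separation of the $\sqrt T$ minimax rates in that problem.

We borrow several ideas.

- Reading a bit from a drop in an empirical mean is the collision test of Pacchiano et al.
- Our progress argument resembles the analysis of halvers by Ajtai et al. (1983).
- Arguing from the view of a rarely contacted player is classical in message complexity (Dolev and Reischuk, 1985).
- Lemma 8 is a hide-and-seek bound in the sense of Shamir (2014) and Braverman et al. (2016). Such bounds use the product structure of communication transcripts (Bar-Yossef et al., 2004), which noisy collisions lack.

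Our construction restores that product structure. It is related in spirit to the decompositions of Eldan (2018) and Austin (2019), and to the noisy-channel simulation of Braverman and Mao (2015).

## 3 Assumptions and Notation

**Assumption 2 (Rewards).** Rewards lie in $[0,1]$. Given the past and the current actions, they are drawn independently.

**Assumption 3 (Shared knowledge).** Players know $K$, $M$, $T$, the arm labels and their own labels. They share a random seed independent of the instance.

The shared seed is assumed by Bubeck et al. and by Liu and Sellke, but not by Pacchiano et al. Our algorithm uses it, and our lower bound holds with or without it. We write $\lesssim$ for inequality up to a universal constant.

**Homes and holes.** In the algorithm, each player has a distinct *home* arm, initially her label. The other $S$ arms are *holes*. The *cost* of a procedure is its regret in excess of that of staying at home.

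**The good event $\mathcal E$.** Time is cut into slots by a fixed timetable, and nobody changes arm within a slot. A slot of *level* $\delta$ lasts $\lceil L/\delta^2\rceil$ rounds, where $L=4\log(KT)$. Let $\mathcal E$ be the event that each player's average in each completed slot is within the slot's level of its mean. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le(KT)^{-6}$. We analyze the algorithm up to the first violation of $\mathcal E$. The remainder adds $O(1)$ to the regret.

## 4 Algorithm Overview and Analysis

The algorithm repeatedly moves players from low homes into higher holes. There are three difficulties.

1. No arm is known to be a usable channel.
2. Only about $\sqrt{KS}$ messages are affordable in each pass over the arms, so most players must stay silent.
3. Silent players do not know where the holes are.

We address them with a two-player protocol in which exchanging arms is free and only collisions, or an absent partner, incur cost.

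### 4.1 The Meeting Protocol

A *meeting* of arms $i,j$ at dyadic precision $\eta$ involves the players whose homes they are. Either player may be absent. Each participant has a *depth* $\bar\eta\ge\eta$. One publicly designated participant may choose to *call*, in which case her depth is $\eta$.

**Algorithm 1 (MEET).** For $\delta=1,\frac12,\dots,\eta$, run the following slots of level $\delta$.

1. **Estimate.** The participants spend one slot at home and one on each other's arms. Each obtains estimates $\hat\mu_i,\hat\mu_j$.
2. **Probe.** A participant *probes* if $\delta\ge\bar\eta$ and she has not linked at an earlier level.
   - For each participant and each $x\in\{i,j\}$ there is a slot in which her partner pulls $x$. She pulls $x$ if she is probing, and the other arm otherwise.
   - A probing participant *links* on the first $x$ for which her average is below $\hat\mu_x-6\delta$.
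   - If she probes, does not link, and has $|\hat\mu_i-\hat\mu_j|>10\delta$, she *quits* and stays home for the rest of the meeting.
3. **Talk.** For each $x\in\{i,j\}$ there are $O(L)$ slots for a message, followed by $O(L)$ slots for a reply.
   - The listener pulls $x$. The speaker pulls $x$ to send 1, and the other arm to send 0 or remain silent.
   - An average below $\hat\mu_x-2\delta$ is read as 1. Messages begin with 1.
   - A caller who has just linked on $x$ sends her message. A partner who receives it replies.

**Lemma 4 (Meetings).** *On $\mathcal E$:*

*(a) If both participants are present, neither quits. A call delivers both messages or neither, and it fails only if $\mu_i,\mu_j\le\mu_{\rm col}+8\eta$. The cost is $\widetilde O(1/\bar\eta)$, where $\bar\eta$ is the smaller depth.*

*(b) A lone participant receives no message, and the cost is $\widetilde O(\bar\eta/\eta^2)$. If she quits, her two estimates are in the correct order. If $\bar\eta=\eta$ and $|\mu_i-\mu_j|>12\eta$, she does quit.*

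The proof is in Appendix B.1.

A *challenge* is a meeting without messages in which all depths equal $\eta$. At its end, a player who quit with a higher estimate for the other arm adopts that arm as her home. By Lemma 4, she moves only into a strictly better hole. She always moves if the other arm is a hole and is better by more than $12\eta$.

### 4.2 The Sweeps

If $K<64S$, set $q=1$. A *sweep* at precision $\eta$ then pairs the arms uniformly at random and runs a challenge on each pair.

If $K\ge64S$, set $q=\lfloor\frac14\sqrt{K/S}\rfloor\ge2$. Each hole is now represented by a *token* bearing its name. Each player has a *pocket* holding at most one token. Initially player $p\le S$ holds the token $M+p$. Two players *trade* by exchanging the contents of their pockets in a successful call.

**Algorithm 2 (SWEEP, for $K\ge64S$).** Use a fresh shared random permutation to form $\lfloor K/(1+q+q^2)\rfloor$ disjoint blocks of arms. A block has one *root*, $q$ *scanners*, and $q$ *leaves* per scanner. Players take the roles of their homes, and idle players stay home. All meetings have precision $\eta$, and non-callers have depth $q\eta$.

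1. Each scanner meets her leaves in order. A leaf holding a token calls, and they trade. The scanner finds the smallest final-level estimate among her own arm and her leaves.
2. The root calls her scanners in order. Each reports that smallest estimate, rounded down to a multiple of $\eta$. They trade if the scanner's pocket is nonempty.
3. The root meets her scanners again. If the smallest report is below her own arm's estimate, she calls its author and they trade.
4. Each scanner meets her leaves again. If her smallest estimate belongs to a leaf, she calls that leaf and they trade.
5. Each token holder challenges the hole named by her token. If she moves, she renames the token after her old home.

On $\mathcal E$, the tokens always name each hole exactly once. The mean of a player's home never decreases. If we regard a hole as moving to the vacated arm, its mean never increases.

**Lemma 5 (Sweeps).** *A sweep lasts between $q/\eta^2$ and $\widetilde O(q/\eta^2)$ rounds and has expected cost $\widetilde O(\beta q/\eta)$.*

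*Let $1\le r\le\beta$ be an integer. After $CLS/r$ sweeps, the following holds except with probability $(KT)^{-6}$, and remains true afterwards. Fewer than $r$ homes have mean below $h-23\eta$, where $h$ is the largest mean of a hole.*

The proof is in Appendix B.2.

### 4.3 Bounding the Regret

The algorithm runs in epochs $e=0,1,\dots$. Put $\zeta=2^{-e}$. In epoch $e$, for each dyadic $\eta\in[\zeta,1]$, it performs $\lceil CLS\eta/(\beta\zeta)\rceil$ sweeps at precision $\eta$.

Apply Lemma 5 with $r=\lceil\beta\zeta/\eta\rceil$. After the epoch, for every such $\eta$, at most $\beta\zeta/\eta$ homes lie below $h-23\eta$. An optimal assignment is obtained by moving at most $\beta$ players into holes. Group these players by the dyadic scale of the distance from their home's mean to $h$. This shows that staying home has regret at most $46(e+2)\beta\zeta$ per round. Before the first epoch, this regret is at most $\beta$.

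Epoch $e$ lasts between $Sq/(\beta\zeta^2)$ and $\widetilde O(Sq/(\beta\zeta^2))$ rounds. Its sweeps cost $\widetilde O(Sq/\zeta)$, and the regret of the homes during it is of the same order.

The last epoch that begins satisfies $Sq/(4\beta\zeta^2)\le T$. For $e\ge1$ this holds because the previous epoch ended, and for $e=0$ because $Sq\le K\le T$. Summing over epochs,
$$\mathcal R_T\le\widetilde O\big(\sqrt{q\beta ST}\big).$$
Since $q\le\sqrt{K/S}$, this is the decentralized upper bound of Theorem 1.

## 5 Lower Bound Overview and Analysis

We show that a strategy with few collisions on all instances cannot vacate a typical bad arm when bad arms are scarce. Three things must be ruled out.

1. Players might coordinate through irregular schedules. We show that their runs are nearly predictable.
2. Many players might pool brief visits to the bad arm through weak collisions. We show that this conveys too little information.
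3. Players who inspect the bad arm at length might react to it. Instances with many bad arms force these players merely to exchange places.

### 5.1 The Hard Instances

Fix a small universal constant $c_1$, and then a much smaller $c_0$. Constants hidden by $\lesssim$ do not depend on $c_0$. Set
$$m=\frac{c_0\sqrt{K/S}}{\log^{3/2}K},\qquad \varepsilon^2=\frac mT,\qquad n_0=\Big\lceil\frac{c_1}{\varepsilon^2\log^2K}\Big\rceil,\qquad d=\Big\lceil\frac T{n_0}\Big\rceil,\qquad f=\frac1{20d}.$$
If $m<1$, the centralized lower bound already gives the claim. So assume $m\ge1$. Then $K$ is large, $\varepsilon^2\le K^{-1/2}$, $d\asymp m\log^2K$, $S/(4K)\le f$, and
$$Smd\log K/K\asymp c_0^2. \tag{1}$$

Write a reward as $(1+Y)/2$ with $Y\in\{\pm1\}$. In the instance $B\subseteq[K]$, the sign $Y$ has mean $-2\varepsilon$ in a collision. Otherwise it has mean $-\varepsilon$ on arms in $B$ and mean $0$ elsewhere. Let $P_B$ be the law of the play.

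A random set of *density* $u$ contains each arm independently with probability $u$. Let $B_0,D,D'$ be independent, with densities $S/(4K),f,f$. Put $B_1=B_0\cup D$ and $B_2=B_1\cup D'$.

Suppose a strategy has regret at most $\varepsilon ST/100$ on every instance. We will derive a contradiction. This proves the lower bound, because $\varepsilon ST=S\sqrt{mT}$ and $S\ge\beta$. By averaging, fix the shared seed so that the expected regret under each of $B_0,B_1,B_2$ is less than $\varepsilon ST/32$.

A *cell* is a pair (round, arm). Let $C_p$ count the rounds in which $p$ shares her arm. Let $W$ be $\sum_pC_p$ plus the number of empty cells. Each colliding player adds at least $\varepsilon/2$ to the regret of a round, and $W\le ST+2\sum_pC_p$. Hence, under all three priors,
$$\varepsilon^2\,\mathbb EW\le2Sm. \tag{2}$$

Let $k$ be an independent uniform arm, and write $B^+=B\cup\{k\}$ and $B^-=B\setminus\{k\}$. If $B$ has density $u$, then for any function $\psi$,
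$$\mathbb E\psi(B^-,k)=\frac{\mathbb E\sum_{j\notin B}\psi(B,j)}{(1-u)K},\qquad \mathbb E\psi(B^+,k)=\frac{\mathbb E\sum_{j\in B}\psi(B,j)}{uK}. \tag{3}$$

**Rare counts.** Put $\langle n\rangle=\min(1,\varepsilon^2n)$, which is subadditive. For action sequences define $\mathrm{dist}(a,b)=\langle\#\{t:a(t)\ne b(t)\}\rangle$. A nonnegative quantity is *negligible* if its expectation, over all randomness including $B$ and $k$, is $\lesssim c_0^2$. A count $N$ is *rare* if $\langle N\rangle$ is negligible.

**Systems.** A *system* runs the players' policies with conditionally independent signs. Their means lie in $[-3\varepsilon,0]$ and are prescribed functions of the actions so far. Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard inequality
$$\mathbb E_{P'}\phi\le2\,\mathbb E_P\phi+2\,\mathsf h^2(P,P')\qquad(0\le\phi\le1). \tag{4}$$

**Lemma 6 (Change of Measure).** *Let $N$ count the pairs $(p,t)$ at which two systems $P,P'$ prescribe different means. Then $\mathsf h^2(P,P')\lesssim\mathbb E_P\langle N\rangle$.*

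The lemmas of this section are proved in Appendix C.

### 5.2 Reference Schedules

A player's first $n_0$ pulls of an arm are *early*. Her *reference schedule* $s_p^B$ is obtained by running her policy alone, with mean $-\varepsilon$ on non-early pulls of arms in $B$ and mean $0$ on all other pulls. We generate these schedules for all $B$ from the same randomness $\xi$, independent of the real play. It consists of private seeds and one uniform variable per player and round.

Let $Q_p(B)$ be the set of arms pulled more than $n_0$ times in $s_p^B$. The schedule consults $B$ only on this set. Thus
$$|Q_p(B)|\le d,\qquad s_p^{B'}=s_p^B\ \text{ whenever $B'$ and $B$ agree on }Q_p(B). \tag{5}$$

Let $\tilde s_p^B$ be an independent copy of the schedule, and define
$$e_p(B)=\mathbb E_{P_B}\big[\langle C_p\rangle+\mathrm{dist}(A_p,s_p^B)+\mathrm{dist}(\tilde s_p^B,s_p^B)\ \big|\ B,\xi\big].$$
The *viewers* are the players in $V=\{p:k\in Q_p(B^-)\}$. By (5), using $B^+$ gives the same set.

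**Lemma 7 (Rigidity).** *For each $B\in\{B_0,B_1,B_2\}$, we have $\mathbb E\sum_pe_p(B)\lesssim Sm$, and $\sum_{p\in V}e_p(B^-)$ is negligible. For $B=B_1$, the sum $\sum_{p\in V}e_p(B^+)$ is also negligible.*

We use the following notation.

- $\Gamma^\pm$ is the set of cells covered by the viewers' schedules $s_p^{B^\pm}$.
- $o^\pm=T|V|-|\Gamma^\pm|$ is the overlap among these schedules.
- $F^\pm$ counts the pairs $(p,t)$ with $p\in V$ and $A_p(t)\neq s_p^{B^\pm}(t)$.
- $C_V=\sum_{p\in V}C_p$.
- $\mathrm{hit}(\Gamma)$ counts the cells of $\Gamma$ containing a non-viewer, and $\mathrm{miss}(\Gamma)=|\Gamma|-\mathrm{hit}(\Gamma)$.

A viewer who is on schedule and alone occupies her own cell of $\Gamma^\pm$. So on every run,
$$o^\pm\le C_V+F^\pm,\qquad \mathrm{hit}(\Gamma^\pm)\le C_V+F^\pm. \tag{6}$$
By Lemma 7, $C_V+F^-$ is rare under $P_{B^-}$ for all three priors, and $C_V+F^+$ is rare under $P_{B_1^+}$.

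### 5.3 Communication Analysis

Mark each cell $(t,j)$ and each pair $(p,t)$ independently with probability $\varepsilon^2$. The *sketch* of a run consists of the marks and of the bits $\mathbf 1\{A_p(t)=j\}$ whose cell or pair is marked.

For $j\notin B$, let $P_{B,j}$ be the system $P_B$ with the mean of every early pull of arm $j$ lowered by $\varepsilon$, whether or not that pull collides.

**Lemma 8 (Brief Visits).** *Fix $B$ and a deterministic collision-free schedule $\bar s$. Let $\kappa=\varepsilon^2\mathbb E_{P_B}\#\{(p,t):A_p(t)\ne\bar s_p(t)\}$. Then*
$$\sum_{j\notin B}\mathsf h^2\big(\text{sketch under }P_B,\ \text{sketch under }P_{B,j}\big)\lesssim1+\kappa\log^2K.$$

This is the main technical step. Its proof extends the sketch backwards in time until the players become conditionally independent.

Let $G$ be the system on the instance $B^+$ in which viewers neither cause nor suffer collisions. It differs from $P_{B^+}$ at no more than $2C_V$ pairs $(p,t)$.

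**Lemma 9 (Non-Viewers).** *Let $B\in\{B_0,B_1\}$, and let $\Gamma$ be a set of cells determined by $(B,k,\xi)$. Then $\mathrm{hit}(\Gamma)$ is rare under $P_{B^-}$ if and only if it is rare under $G$. The same holds for $\mathrm{miss}(\Gamma)$.*

**Lemma 10 (Viewers).** *For $B=B_0$, the counts $o^+$ and $|\Gamma^+\triangle\Gamma^-|$ are rare, and $F^+$ is rare under $G$.*

### 5.4 Bounding the Regret

Take $B=B_0$. By (6) and Lemma 9, $\mathrm{hit}(\Gamma^-)$ is rare under $G$. By Lemma 10, so is $\mathrm{hit}(\Gamma^+)$.

A viewer who shares her arm is off schedule, or is in a multiply covered cell, or meets an off-schedule viewer, or meets a non-viewer. Therefore
$$C_V\le2F^++2o^++\mathrm{hit}(\Gamma^+).$$
So $C_V$ is rare under $G$. By Lemma 6, $\mathsf h^2(G,P_{B^+})$ is negligible.

Let $E_k$ count the rounds in which arm $k$ is empty, and let $\Gamma_k=\{(t,k):t\le T\}\setminus\Gamma^-$. On every run,
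$$\mathrm{miss}(\Gamma_k)\le E_k+F^-,\qquad E_k\le\mathrm{miss}(\Gamma_k)+|\Gamma^-\setminus\Gamma^+|+F^+.$$
By (2) and (3), $E_k$ is rare under $P_{B^-}$. The first inequality and Lemma 9 make $\mathrm{miss}(\Gamma_k)$ rare under $G$. The second makes $E_k$ rare under $G$, and hence under $P_{B^+}$ by (4).

Since $m\ge1$, we have $E_k/T\le\langle E_k\rangle$. For small $c_0$, arm $k$ is thus occupied at least half the time under $P_{B^+}$, on average. By (3), the expected number of occupied arms of $B_0$, averaged over rounds, is at least $\frac12\mathbb E|B_0|=S/8$.

An optimal assignment occupies $(|B_0|-S)_+$ such arms. By Markov's inequality,
$$\mathbb E(|B_0|-S)_+\le\sum_j\mathbb P\big(j\in B_0,\ |B_0\setminus\{j\}|\ge S\big)\le S/16.$$
The expected regret under $B_0$ is therefore at least $\frac\varepsilon2T\cdot\frac S{16}=\varepsilon ST/32$. This is the desired contradiction. Together with Appendix D.2, it completes the proof of Theorem 1. ∎

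## 6 Conclusion

With noisy collisions, the minimax price of decentralization is $(1-M/K)^{-1/4}$ up to logarithms. Signaling through collisions therefore cannot replace a central controller in a crowded system. This is a worst-case statement: the hard instances depend on $T$, and we make no claim about the limit of $\mathcal R_T/\log T$ on a fixed instance. We leave open the exact logarithmic factors, and whether the upper bound holds without a shared seed.

## A Guide to Appendix

Appendix B analyzes the algorithm. Appendix C proves Lemmas 6–10. Appendix D contains a likelihood-ratio estimate and the centralized bounds.

## B Missing Proofs for the Algorithm

### B.1 Proof of Lemma 4

Write $g_x=\mu_x-\mu_{\rm col}\ge0$.

**(a)** We argue by induction on the level. As long as nobody has quit, the estimates have error at most $\delta$. A link on $x$ then implies $g_x>4\delta$. Probing without linking implies $g_i,g_j\le8\delta$. In that case $|\hat\mu_i-\hat\mu_j|\le10\delta$, so nobody quits.

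Silence is always read as 0. A collision on an arm with $g_x>4\delta$ is always read as 1. So a call succeeds in both directions exactly when the caller links. If she never links, then $g_i,g_j\le8\eta$.

Only collisions have a cost, namely $g_i+g_j$ per round. They occur at level $\delta$ only if someone probes at that level. Then either $\delta=1$ or she failed to link at level $2\delta$, so $g_i,g_j\le16\delta$. The level costs $\widetilde O(1/\delta)$, and we sum over $\delta\ge\bar\eta$.

**(b)** All of a lone participant's averages on $x$ are within $2\delta$ of $\hat\mu_x$. So she never links and reads only zeros. A difference of estimates above $10\delta$ has the correct sign.

If she probes at level $\delta$ without quitting, then $|\mu_i-\mu_j|\le12\delta$. Hence, if she is still active at level $\delta$, then $|\mu_i-\mu_j|\le24\max(\delta,\bar\eta)$. Each round costs at most this difference. Summing over levels gives $\widetilde O(\bar\eta/\eta^2)$. ∎

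### B.2 Proof of Lemma 5

The duration is immediate from the timetable.

**Cost.** If $K<64S$, at most $M\le64\beta$ challenges have a participant, and each costs $\widetilde O(1/\eta)$.

Otherwise $\beta=S$ and $K/q\lesssim Sq$. Lemma 4 gives the following contributions.

- There are $O(K/q)$ calls and challenges, each costing $\widetilde O(1/\eta)$.
- There are at most $2K$ other meetings. Those with two participants cost $\widetilde O(1/(q\eta))$ each.
- A scheduled meeting involves a hole with probability at most $2S/K$. So at most $4S$ meetings do in expectation, each costing $\widetilde O(q/\eta)$.

The total is $\widetilde O(Sq/\eta)$.

**Progress.** Fix $x\in\{\mu_1,\dots,\mu_K\}$. Call a hole *high* if its mean exceeds $x+23\eta$, and a home *low* if its mean is at most $x$. Neither number ever increases. We claim that if there are at least $r$ low homes, a given high hole ceases to be high in the next sweep with probability $\gtrsim r/S$.

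If $K<64S$, the hole is paired with a low home with probability at least $r/K$, which suffices.

Otherwise, fix a set $\mathcal Y$ of $r$ low homes. Let $v$ be the home of the player holding the hole's token. Order the leaves of a block by scanner, and then by meeting time.

Suppose $v\notin\mathcal Y$. For $y\in\mathcal Y$, consider the event that:

- $v$ is a leaf, and $y$ is an earlier leaf of the same block;
- no other arm of the block is a hole, a token holder's home, or in $\mathcal Y$.

At least $K/4$ arms are leaves, and a block has at most $K/(8S)$ arms. So this event has probability at least $\frac14\cdot\frac{q^2-1}{2K}\cdot\frac12\gtrsim1/S$. The $r$ events are disjoint. If $v\in\mathcal Y$, take $y=v$ and drop the requirement of an earlier leaf. The probability is then at least $1/8$.

On these events we follow the token. A failed call implies that both arms have mean at most $x+8\eta$.

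- If the call from $v$ in step 1 fails, the token ends at $v$ or at its scanner. Both have mean at most $x+8\eta$.
- Otherwise that scanner holds the token after step 1. If the root's call to her fails, she is not called in step 3. She keeps the token or passes it to a leaf with no larger estimate. It ends at mean at most $x+10\eta$.
- Otherwise the root holds the token after step 2, since later scanners have empty pockets. Either the root heard from the scanner of $y$, or her own mean is at most $x+8\eta$. So the smallest value she knows is at most $x+9\eta$. The token reaches the corresponding arm or stops at a failed call. It ends at mean at most $x+11\eta$.

After the challenge in step 5, the hole has mean at most $x+23\eta$. This proves the claim.

Consider the number of high holes times the indicator that at least $r$ low homes remain. Its expectation shrinks by a factor $1-cr/S$ per sweep. After $CLS/r$ sweeps it is zero for all $K$ values of $x$, with the stated probability. Now take $x$ to be the largest home mean below $h-23\eta$, if there is one. The conclusion persists because $h$ only decreases and homes only improve. ∎

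## C Missing Proofs for the Lower Bound

### C.1 Proof of Lemma 6

Order the mismatches by round and then by player. Let $P''$ use the means of $P'$ at the first $\lceil\varepsilon^{-2}\rceil$ mismatches, and those of $P$ afterwards. The chain rule gives
$$\mathsf h^2(P,P'')\le\mathrm{KL}(P\|P'')\lesssim\mathbb E_P\langle N\rangle.$$
The laws $P''$ and $P'$ agree on $\{N\le\varepsilon^{-2}\}$. So $\mathsf h^2(P'',P')\le2P''(N>\varepsilon^{-2})$, which is $\lesssim\mathbb E_P\langle N\rangle$ by (4). The triangle inequality for $\mathsf h$ finishes the proof. ∎

### C.2 Proof of Lemma 7

Fix $B$. Let $A,A'$ be independent runs of $P_B$, and put $c_p=\mathbb E\langle C_p\rangle$. Let $P^{(p)}$ be the system in which $p$ neither causes nor suffers collisions. It has at most $2C_p$ mismatches with $P_B$, so $\mathsf h^2(P_B,P^{(p)})\lesssim c_p$.

Under $P^{(p)}$, player $p$ is independent of the others. For two independent runs of that system, $(A_{-p},A'_p)$ therefore has the same law as $(A_{-p},A_p)$. Applying (4) in both directions gives, for the real runs,
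$$\mathbb E\big\langle\#\{t:A'_p(t)=A_r(t)\text{ for some }r\ne p\}\big\rangle\lesssim c_p.$$
In any other round with $A'_p(t)\ne A_p(t)$, the cell $(t,A'_p(t))$ is empty in $A$. Non-colliding players occupy distinct cells, so for any two runs,
$$\sum_p\#\{t:(t,A'_p(t))\text{ is empty in }A\}\le W(A)+W(A'). \tag{7}$$
It follows that
$$\sum_p\mathbb E\,\mathrm{dist}(A_p,A'_p)\lesssim\varepsilon^2\mathbb E_{P_B}W. \tag{8}$$

By (4), we may replace $A_p'$ with an independent run of $p$ playing alone, at an extra cost $O(c_p)$. Now average over $B$. Lemma 11 lets us replace that run with $s_p^B$. With (2) and the triangle inequality, this gives $\mathbb E\sum_pe_p(B)\lesssim Sm$.

By (3) and (5),
$$\mathbb E\sum_{p\in V}e_p(B^-)\le\frac{2d}K\,\mathbb E\sum_pe_p(B)\lesssim\frac{Smd}K.$$
For $B=B_1$ the density is at least $f$. Since $e_p\le3$, identity (3) and the tail bound of Lemma 11 give
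$$\mathbb E\sum_{p\in V}e_p(B^+)\le\frac1{fK}\,\mathbb E\sum_pe_p(B)\,|B\cap Q_p(B)|\lesssim\frac{Smd\log K}K.$$
Both bounds are $\lesssim c_0^2$ by (1). ∎

### C.3 Proof of Lemma 8

**Splitting the noise.** Give player $p$ a private variable $U_p$. It contains her seed, a fair coin for each round, and a tape of $T$ fair signs for each arm. The seed selects one of finitely many deterministic policies, so all variables are finite.

In round $t$, draw conditionally independent signs $Z_{p,t}$ with twice the means prescribed by $P_B$. On her $i$-th pull of arm $j$, the player observes $Z_{p,t}$ if her coin is heads, and entry $i$ of tape $j$ otherwise. This realizes $P_B$.

Let $U_{p,j}$ be the first $n_0$ entries of tape $j$. Giving these entries mean $-2\varepsilon$, for all $p$, realizes $P_{B,j}$. So the two systems differ only in the law of $U$.

Put $H_{p,t}=(U_p,Z_{p,1},\dots,Z_{p,t})$ and $H_t=(H_{p,t})_p$. The action $A_p(t)$ is a function of $H_{p,t-1}$. A *product function* is a product over $p$ of nonnegative functions of player $p$'s history. We condition on the marks throughout, and average all information quantities over them.

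We will construct an extension $\Sigma$ of the sketch such that, under $P_B$,
$$\mathbb P(\Sigma=\sigma\mid U)\text{ is a product function for every }\sigma,\qquad I(\Sigma;U)\lesssim1+\kappa\log^2K. \tag{9}$$

**The backward construction.** We define $\Sigma_T,\dots,\Sigma_0=\Sigma$ so that $\mathbb P(\Sigma_t=\sigma\mid H_t)$ is always a product function. The sketch itself serves as $\Sigma_T$.

Given $\Sigma_t$, fix $\sigma$ and write
$$\mathbb P(\Sigma_t=\sigma\mid H_t)=\prod_pg_p\,(1+\gamma_pZ_{p,t}),$$
where $g_p\ge0$ and $\gamma_p\in[-1,1]$ are functions of $H_{p,t-1}$. Let $\theta_p=\mathbb E[Z_{p,t}\mid H_{t-1}]$ and $\theta^0_p=-2\varepsilon\mathbf 1\{A_p(t)\in B\}$. Then
$$\mathbb P(\Sigma_t=\sigma\mid H_{t-1})=\prod_pg_p\,(1+\gamma_p\theta_p^0)\,\Phi_p,\qquad \Phi_p=\frac{1+\gamma_p\theta_p}{1+\gamma_p\theta^0_p}.$$
Only the factors $\Phi_p$ couple the players. If $p$ does not collide, then $\Phi_p=1$. If she collides, then $\Phi_p$ is a function of her own history, and $|\Phi_p-1|\le5\varepsilon|\gamma_p|$.

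Define $x_{p,p}=\mathbf 1\{A_p(t)\ne\bar s_p(t)\}$, and $x_{p,r}=\mathbf 1\{A_r(t)=\bar s_p(t)\}$ for $r\ne p$. Put $x_p=\sum_rx_{p,r}$. A collision of $p$ forces $x_p\ge1$. Since $\bar s$ is collision-free,
$$\sum_px_p\le2\,\#\{p:A_p(t)\ne\bar s_p(t)\}. \tag{10}$$

Let $\lambda=C\log K$ for a large constant $C$, and set
$$\alpha_p=5\varepsilon|\gamma_p|\,\mathbf 1\{|\gamma_p|>\lambda\varepsilon\},\qquad\tau=5\lambda\varepsilon^2,\qquad\Phi_{p,0}=(1-\alpha_p)\prod_r(1-\tau x_{p,r}).$$
Then $\Phi_{p,0}$ is a product function, and
$$|\Phi_p-1|\le\max\big(\alpha_p,\ \tau\mathbf 1\{x_p\ge1\}\big). \tag{11}$$

We claim that $\Phi_p-\Phi_{p,0}$ is a sum of $K^4$ product functions $\Phi_{p,i}$, some of which may be zero. Partition the histories according to three quantities:

- the arm $A_p(t)$;
- the least other player on that arm, or "none";
- the least $r^*$ with $x_{p,r^*}=1$, or "none".

There are at most $K^3$ classes. The indicator of each is a product function, and on each class $\Phi_p$ depends only on $H_{p,t-1}$. If there is no $r^*$, then $\Phi_p-\Phi_{p,0}=\alpha_p$. Otherwise the difference equals
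$$\big[\Phi_p-(1-\alpha_p)(1-\tau)\big]+(1-\alpha_p)(1-\tau)\sum_{r>r^*}\tau x_{p,r}\prod_{r^*<r'<r}(1-\tau x_{p,r'}).$$
The bracket is nonnegative by (11), and there are at most $K$ terms. This proves the claim.

Given $(\Sigma_t,H_{t-1})$, use fresh randomness to draw independent indices $i_p$ with probabilities $\Phi_{p,i}/\Phi_p$. Set $\Sigma_{t-1}=(\Sigma_t,(i_p)_p)$. Its conditional probability given $H_{t-1}$ is $\prod_pg_p(1+\gamma_p\theta_p^0)\Phi_{p,i_p}$, which is a product function.

**The information cost.** Let $J_t=I(\Sigma_t;H_t)$. By the chain rule,
$$J_{t-1}=J_t-I(\Sigma_t;Z_{\cdot,t}\mid H_{t-1})+I\big((i_p)_p;H_{t-1}\mid\Sigma_t\big). \tag{12}$$

Given $(\Sigma_t,H_{t-1})$, the signs $Z_{p,t}$ are independent, with means $(\theta_p+\gamma_p)/(1+\theta_p\gamma_p)$. These differ from $\theta_p$ by at least $|\gamma_p|/2$. By Pinsker's inequality, the subtracted term in (12) is at least $\frac18\sum_p\mathbb E\gamma_p^2$.

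To bound the added term, compare the law of $i_p$ with the fixed law giving mass $\varepsilon^2K^{-6}$ to each nonzero index. Let $\pi_p$ be the conditional probability that $i_p\neq0$. The relative entropy is at most
$$\pi_p\log_+(\pi_pK^6/\varepsilon^2)+2\varepsilon^2K^{-2}.$$
By (11) and $\Phi_p\ge\frac12$, we have $\pi_p\le8\max(\alpha_p,\tau x_p)$. There are two cases.

- If $\alpha_p>\tau x_p$, then $y=|\gamma_p|/\varepsilon$ exceeds $\lambda$. The first term is at most $40\varepsilon^2y\log(40yK^6)\le\gamma_p^2/8$, by the choice of $\lambda$.
- Otherwise the first term is $\lesssim\varepsilon^2x_p\log^2K$.

The terms $\gamma_p^2/8$ cancel in (12). Summing over $t$ and using (10) and $m\le K$,
$$J_0\le J_T+O(1+\kappa\log^2K).$$

It remains to bound $J_T$ by the entropy of the sketch. Each bit is included with probability at most $2\varepsilon^2$. A bit that differs from its value under $\bar s$ with probability $z$ has entropy at most $z\log(e/z)\le3z\log K+K^{-3}$. These probabilities sum to $2\kappa/\varepsilon^2$. Hence $J_T\lesssim1+\kappa\log K$, which proves (9).

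**Tilting one arm.** Tilt the entries of $U_{p,j}$ one at a time, but stop tilting once the likelihood ratio leaves $[\frac12,2]$. The resulting density $\Lambda$ lies in $[\frac14,4]$. Since $\varepsilon^2n_0\lesssim c_1/\log^2K$, the maximal Azuma inequality shows that stopping has probability at most $K^{-5}$. Using the stopped tilt for all players therefore changes $P_{B,j}$ by at most $K^{-4}$ in total variation.

Generate $\Sigma$ by the same kernels under the stopped tilt. Under $P_B$, the $U_p$ are independent given $\Sigma$, by (9). So the likelihood ratio of $\Sigma$ is $\prod_p\ell_{p,j}$, where $\ell_{p,j}=\mathbb E_{P_B}[\Lambda(U_{p,j})\mid\Sigma]$.

Each $\ell_{p,j}$ has mean one and lies in $[\frac14,4]$. The relative entropy of the untilted law of $\Sigma$ with respect to the tilted one is thus
$$\sum_p\mathbb E[\ell_{p,j}-1-\log\ell_{p,j}]\lesssim\sum_p\mathbb E(\ell_{p,j}-1)^2\lesssim\sum_pI(\Sigma;U_{p,j}).$$
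The last step is Pinsker's inequality. The blocks $U_{p,j}$ are independent, so $\sum_{p,j}I(\Sigma;U_{p,j})\le I(\Sigma;U)$. The lemma follows from (9) and data processing. ∎

### C.4 Proof of Lemma 9

For each fixed instance, choose $\bar s$ as follows. Take an independent run, move its colliding players to distinct free arms, and fix a realization no worse than average. The Hamming distance between two action sequences is at most $m\,\mathrm{dist}/\varepsilon^2$. So (8) gives $\kappa\lesssim m\varepsilon^2\mathbb E_{P_B}W$, and hence $\mathbb E\kappa\lesssim Sm^2$.

By Lemma 8, (3) and (1), the sketches under $P_{B^-}$ and $P_{B^-,k}$ have negligible $\mathsf h^2$.

Suppose $N$ counts the cells whose set of occupants has a prescribed property, or the pairs $(p,t)$ at which $A_p(t)$ lies in a prescribed set. The sketch displays at least one of them with probability $1-(1-\varepsilon^2)^N\asymp\langle N\rangle$. By (4), rarity of such a count passes between systems whose sketches are close.

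Consider three such counts.

- $N_1$ counts the cells containing both a viewer and a non-viewer.
- $N_2$ counts the pairs with $A_p(t)=k\ne s_p^{B^-}(t)$.
- $N_3$ counts the pairs with $A_p(t)=k\ne\bar s_p(t)$, where $\bar s$ belongs to the instance $B^-$.

Under $P_{B^-}$, the count $N_1\le C_V$ is rare. By (3), Lemma 7 and the bound on $\kappa$, we have $\varepsilon^2\mathbb E(N_2+N_3)\lesssim Sm^2/K$. So all three counts are rare under $P_{B^-}$, and hence under $P_{B^-,k}$.

Let $G'$ prescribe the means of $G$ for non-viewers and those of $P_{B^-,k}$ for viewers. The non-viewers have the same joint law under $G'$ as under $G$. A mismatch between $G'$ and $P_{B^-,k}$ concerns a non-viewer and is of one of three kinds.

- She is on an arm other than $k$ and shares it only with viewers. This happens at most $N_1$ times.
- She is alone on $k$ and the pull is not early. Her schedule has at most $n_0$ pulls of $k$, so this happens at most $N_2$ times in total.
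- She shares arm $k$ with someone. At most one occupant follows $\bar s$, so this happens at most $2N_3$ times.

By Lemma 6, $\mathsf h^2(P_{B^-,k},G')$ is negligible. Thus the non-viewers' part of the sketch has negligible $\mathsf h^2$ between $P_{B^-}$ and $G$. This part determines which marked cells are counted by $\mathrm{hit}(\Gamma)$ and by $\mathrm{miss}(\Gamma)$, and the lemma follows. ∎

### C.5 Proof of Lemma 10

Subscripts $0,1,2$ indicate the prior. By (6), $o_1^+$ and $o_2^-$ are rare.

**Step 1: $|\Gamma_1^+\setminus\Gamma_1^-|$ is rare.** Under $P_{B_1^+}$, both $C_V$ and $\mathrm{hit}(\Gamma_1^+)$ are rare. By Lemma 6 and (4), $\mathrm{hit}(\Gamma_1^+)$ is rare under $G$. By Lemma 9, it is rare under $P_{B_1^-}$.

In a run of $P_{B_1^-}$, each cell of $\Gamma_1^+\setminus\Gamma_1^-$ contains a non-viewer, contains an off-schedule viewer, or is empty. Only the empty cells remain to be bounded.

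Let $A$ and $A''$ be conditionally independent runs on $B_1$ and $B_2$. For an action sequence $a$, define
$$\chi(a)=\big\langle\#\{t:(t,a(t))\text{ is empty in }A\}\big\rangle.$$
By (7), (2) and Lemma 7,
$$\mathbb E\sum_p\chi(s_p^{B_2})\le\mathbb E\sum_p\big[\chi(A''_p)+\mathrm{dist}(A''_p,s_p^{B_2})\big]\lesssim Sm.$$

Condition on $(B_1,\xi,A)$ and fix $p$. For $j\in Q_p(B_1)\setminus B_1$, consider the event
$$D'\cap\big(Q_p(B_1)\cup Q_p(B_1\cup\{j\})\big)=\{j\}.$$
These events are disjoint, and each has probability at least $f(1-2df)\ge f/2$. On the event for $j$, (5) gives $s_p^{B_2}=s_p^{B_1\cup\{j\}}$. Therefore
$$\mathbb E\sum_p\ \sum_{j\in Q_p(B_1)\setminus B_1}\chi\big(s_p^{B_1\cup\{j\}}\big)\lesssim Smd.$$
By (3) and (1), the number of empty cells in $\Gamma_1^+$ is rare under $P_{B_1^-}$. This completes Step 1.

**Step 2: passing to $B_0$.** We use the following fact. If a random subset $\mathcal X'$ of a fixed set $\mathcal X$ contains each element with probability at least $\frac12$, then
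$$\langle|\mathcal X|\rangle\le2\,\mathbb E\langle|\mathcal X'|\rangle. \tag{13}$$
It holds because $\langle n'\rangle\ge(n'/n)\langle n\rangle$ for $n'\le n$.

Condition on $(B_0,k,\xi)$. A fixed set of at most $d$ arms meets $D$ with probability at most $df=1/20$. By (5), a given schedule is unchanged by adding $D$ with probability at least $19/20$, and then its owner's status as a viewer is unchanged too.

The count $o_0^+$ is the number of pairs $(p,t)$ in which viewer $p$ is scheduled on the same arm as a lower-numbered viewer. Each such pair persists in $B_1^+$ with probability at least $9/10$. By (13), $o_0^+$ is rare.

Likewise, $s_p$ and $\tilde s_p$ both persist with probability at least $9/10$. So Lemma 7 for $B_1^+$ shows that $\sum_{p\in V_0}\mathrm{dist}(\tilde s_p^{B_0^+},s_p^{B_0^+})$ is negligible. Lemma 11 lets us replace $\tilde s_p$ with a run of $p$ alone on $B_0^+$, which is how a viewer plays in $G$. Hence $F^+$ is rare under $G$.

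Finally, fix $z\in\Gamma_0^+\setminus\Gamma_0^-$. Let primes refer to $B_1'=B_0\cup D'$. We claim that, with probability at least $3/4$, one of the following holds:

1. $z\in\Gamma_1^+\setminus\Gamma_1^-$;
2. $z\in\Gamma_1'^+\setminus\Gamma_1'^-$;
3. two viewers cover $z$ in the schedules for $B_2^-$.

Except with probability $2df$, the schedule covering $z$ in $B_0^+$ persists under both additions. Suppose it does, and that the first two alternatives fail. Let $r$ and $r'$ be the least viewers covering $z$ in $B_1^-$ and $B_1'^-$. Note that $r$ depends only on $D$, and $r'$ only on $D'$.

Outside a further event of probability at most $3df$, the set $D'$ avoids $Q_r(B_1^-)\cup Q_r(B_0^-)$, and $D$ avoids $Q_{r'}(B_1'^-)$. Then both $r$ and $r'$ are viewers covering $z$ in $B_2^-$. They are distinct, because the schedule of $r$ in $B_1'^-$ equals her schedule in $B_0^-$, and $z\notin\Gamma_0^-$. This proves the claim.

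By (13), Step 1 and the rarity of $o_2^-$, the count $|\Gamma_0^+\setminus\Gamma_0^-|$ is rare. So is $|\Gamma_0^-\setminus\Gamma_0^+|$, which is at most $|\Gamma_0^+\setminus\Gamma_0^-|+o_0^+$. ∎

## D Ancillary Technical Lemmas

### D.1 Reference Schedules and Solo Runs

Let $a_p^B$ be the action sequence of player $p$ playing alone on the instance $B$.

**Lemma 11.** *Let $B$ have density at most $3f$, possibly with one fixed arm added. For any $\phi$ with values in $[0,1]$, each of $\mathbb E\phi(B,s_p^B)$ and $\mathbb E\phi(B,a_p^B)$ is at most twice the other plus $K^{-5}$. Also $\mathbb P(|B\cap Q_p(B)|>9\log K)\le K^{-7}$.*

**Proof.** Given $B$, the two runs have different means only at early pulls of arms in $B$. Let $N$ count these pulls.

The reference run queries at most $d$ membership bits, adaptively. The unqueried bits remain independent of the run. They enter $N/n_0$ with weights in $[0,1]$ whose sum is at most $d$. Hence, under the reference law,
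$$\mathbb E e^{N/n_0}\le e\cdot\exp\big(2(e-1)\,3fd\big)\le2e.$$
With $n_1=\lceil8n_0\log K\rceil$, this gives $\mathbb P(N\ge n_1)\le2eK^{-8}$. The last assertion follows, since $N\ge n_0|B\cap Q_p(B)|$.

Stop the log-likelihood ratio of the two runs at the $n_1$-th such pull. Under either law, its increments are $O(\varepsilon)$ with conditional means $O(\varepsilon^2)$, and $\varepsilon^2n_1=O(c_1/\log K)$. For small $c_1$, Azuma's inequality puts the stopped ratio in $[\frac12,2]$ except with probability $K^{-8}$.

Consequently $N\ge n_1$ has probability $O(K^{-8})$ under the solo law too. Outside an event of probability at most $K^{-5}$ under both laws, the two densities are within a factor of two. ∎

### D.2 The Centralized Rate

**Upper bound.** Following Audibert and Bubeck (2009), play the $M$ arms with the largest indices $\hat\mu_j+w(n_j)$. Here $n_j$ is the number of pulls, $w(n)=\sqrt{4\log(KT/n)/n}$, and unplayed arms have infinite index.

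Lemma 9.3 of Lattimore and Szepesvári (2020) states that, for averages $\bar X_n$ of independent centered 1-subgaussian variables, $\delta\in(0,1)$ and $x>0$,
$$\mathbb P\Big(\exists n:\ \bar X_n+\sqrt{\tfrac4n\log_+\tfrac1{n\delta}}+x\le0\Big)\le\frac{15\delta}{x^2}.$$
Take $\delta=1/(KT)$. A union bound shows that $\Xi=\max_{j,\,n\le T}(|\hat\mu_{j,n}-\mu_j|-w(n))_+$ satisfies $\mathbb E\,\Xi\lesssim T^{-1/2}$.

Pair each pull outside a fixed optimal set with an omitted optimal arm. Apart from first pulls, it costs at most $2w(n_j)+2\Xi$. There are at most $\beta T$ such pulls, spread over $S$ arms, and $\sum_{n\le N}w(n)\lesssim\sqrt{N\log(eKT/N)}$. By concavity, the regret is $\lesssim S+\sqrt{\beta ST\log K}$. The first term is absorbed because $T\ge K$.

**Lower bound.** Let $n=S+\beta$. Give $M-\beta$ arms mean $1$, and set $\mu_{\rm col}=\frac12$. Each of the other $n$ arms is independently *good* with probability $u=\beta/(16n)$. Good arms have mean $\frac12+\Delta$, where $\Delta=c\sqrt{n/(\beta T)}\le\frac14$. The rest have mean $\frac12$.

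Let $\mathcal G$ be the set of good arms. Let $N_j$ count the rounds in which arm $j$ has exactly one player. Let $N_0$ count the cells of mean-one arms that do not have exactly one player. The regret is the expectation of
$$\tfrac12N_0+\Delta\Big(T\min(|\mathcal G|,\beta)-\sum_{j\in\mathcal G}N_j\Big).$$
Since $\sum_{j\in\mathcal G}N_j\le T\min(|\mathcal G|,\beta)+N_0$, this is at least $N_0/4$. So we may assume $\mathbb EN_0\le\beta T/16$.

Over the $n$ uncertain arms, $\sum_jN_j\le\beta T+N_0$. For a uniformly chosen uncertain arm $j$, it follows that
$$\mathbb E[N_j\mid j\notin\mathcal G]\le1.1\,\beta T/n\le0.55\,T.$$
Making $j$ good changes the law of the play by relative entropy $O(\Delta^2\beta T/n)=O(c^2)$. For small $c$, Pinsker's inequality gives $\mathbb E[N_j\mid j\in\mathcal G]\le\frac34T$.

By Markov's inequality, $\mathbb E\min(|\mathcal G|,\beta)\ge\frac{15}{16}\mathbb E|\mathcal G|$. The regret is therefore at least $\frac3{16}\Delta T\cdot\frac\beta{16}\gtrsim\sqrt{\beta ST}$. ∎
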